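# Lower bounds for deterministic order-independent methods for the continuous quadratic knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton method of Cominetti, Mascarenhas and Silva solves the continuous quadratic knapsack problem in $O(n)$ passes over the data. We show that this order cannot be improved by any deterministic method whose passes accumulate a bounded number of real quantities, semialgebraically and independently of the order of the variables. More generally, to project arbitrary real data exactly onto the simplex, a method with such accumulators must in the worst case collect at least $(n-2)/4$ real numbers, however they are divided among the passes. Newton's method collects at most $n+O(1)$. For lower and upper bounds, we show that the $4n+1$ iteration bound of the Newton-secant method is sharp up to an additive constant.

**Keywords:** continuous quadratic knapsack, simplex projection, semismooth Newton, lower bounds, parallel reductions

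**Mathematics Subject Classification:** 90C20, 90C60, 68Q17

## 1 Introduction

We study how many passes over the data are needed to solve the *continuous quadratic knapsack problem*

$$\min_x\ \tfrac12x'Dx-a'x\quad\text{s.t.}\quad b'x=r,\quad l\le x\le u,\tag{1}$$

where $x\in\mathbb R^n$ and $D$ is a positive diagonal matrix.

Duality turns (1) into a scalar equation $\varphi(\lambda)=r$. Cominetti, Mascarenhas and Silva [3] solve it by Newton's method. They prove termination within $n+1$ iterations when each variable has a single bound, and within $4n+1$ iterations, using a secant safeguard, in general. An iteration only needs a few sums and extrema over the variables, which makes the method well suited to parallel hardware [13]. Its worst-case cost is quadratic, whereas median search takes linear time [2].

One might hope to remove the quadratic worst case while keeping this form of iteration. Candidates include several trial multipliers per pass, higher moments of the breakpoints, histograms, smoothing and better safeguards. A bad example for one update rule says nothing about the others.

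We prove that no such modification succeeds in the exact arithmetic model of [3]. Our result covers every deterministic method whose accumulators are semialgebraic and independent of the order of the variables, with unrestricted computation between passes. Already for simplex projection, such a method must collect at least $(n-2)/4$ real numbers on some input. Since $n$ power sums determine all the breakpoints, finding the multiplier is, within a factor $4+o(1)$, as costly as recovering the whole input up to order. Newton's method is optimal within the same factor. Neither hot starts nor variable fixing remove the obstruction, and a linear bound for computing medians follows.

Section 2 describes the dual equation and the class of methods, and Section 3 proves the lower bound. Section 4 gives an instance on which the safeguarded method of [3] takes at least $4n-19$ iterations. Section 5 compares these results with earlier work.

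## 2 The dual equation and order-independent methods

The solution of (1) is $x(\lambda)=\operatorname{mid}(l,D^{-1}(b\lambda+a),u)$, where $\lambda$ is a root of

$$\varphi(\lambda):=b'x(\lambda)=r.\tag{2}$$

Until Section 4 we only need projection onto the unit simplex, that is, $D=I$, $b_i=1$, $l_i=0$, $u_i=\infty$ and $r=1$. The input is then the vector of breakpoints $z=-a$. For a tuple $v$ of any length put

$$\varphi(v;t)=\sum_i\max(t-v_i,0).$$

The optimal multiplier $\lambda^*(z)$ is the unique solution of $\varphi(z;\lambda)=1$. We write $(v,w)$ for concatenation and $c^k$ for the tuple of $k$ copies of $c$.

A pass is described by the contents $\sigma(v)$ of its registers after it has read the entries $v$.

**Definition 2.1** A *summary* is a family of semialgebraic maps $\sigma:\mathbb R^m\to\mathbb R^q$, one for each $m\le n$, such that:

1. $\sigma(v)$ is invariant under permutations of $v$;
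2. if $v,\hat v$ have the same length $m<n$ and $\sigma(v)=\sigma(\hat v)$, then $\sigma(v,t)=\sigma(\hat v,t)$ for all $t\in\mathbb R$.

Its *width* is the least integer $s\ge1$ such that every image $\sigma(\mathbb R^m)$ has dimension at most $s$.

The maps may be discontinuous and of arbitrarily high degree. Registers that take finitely many values, such as counters, do not increase the width. The main example is

$$\sigma(v)=g(v_1)\oplus\cdots\oplus g(v_m),$$

where $g$ and $\oplus$ are semialgebraic and $\oplus$ is associative and commutative. This includes sums, products, extrema, histograms and the list of the $s$ smallest entries above a threshold.

An *order-independent method* deterministically chooses a summary $\sigma_1$, receives $\sigma_1(z)$, chooses $\sigma_2$, and so on. After finitely many passes it returns $\lambda^*(z)$. Its choices and its output may be arbitrary functions of the earlier answers. Its *cost* on $z$ is the sum of the widths used.

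Evaluating $\varphi$ and its one-sided derivatives at a point has width one, since the derivatives are counts. Finding the nearest breakpoint on one side also has width one. Restricting a summary to the breakpoints in a bracket, and recording their number, preserves its width. Thus Newton's method [3], the secant method [5] and variable fixing [9] all belong to the class. By [3, Theorem 3.2], Newton's method has cost at most $n+O(1)$.

We use three standard facts of semialgebraic geometry [6, Chapters 2–4 and 7].

* **(F1)** Sets defined from semialgebraic sets by Boolean operations and real quantifiers are semialgebraic.
* **(F2)** Given finitely many semialgebraic maps on a nonempty semialgebraic set, some nonempty relatively open semialgebraic subset is a $C^1$ submanifold on which each map is $C^1$ and has constant rank.
* **(F3)** Let $A$ be a nonempty semialgebraic $C^1$ manifold. If $N\subset A\times\mathbb R^L$ is semialgebraic and its fibre over every point of $A$ has nonempty interior, then $N$ has nonempty interior in $A\times\mathbb R^L$.

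These facts hold in every o-minimal expansion of the real field. Our proof therefore also applies to summaries built with $\exp$ and $\log$.

## 3 A lower bound with single bounds

We answer the passes so that a large cluster of equal breakpoints can still sit exactly at the optimal multiplier. The other breakpoints form two groups. Each group can compensate for small movements of the cluster, keeping all answers unchanged. After a new pass we repair one group at a time, using the other to preserve the earlier answers. The main point is that a repair takes only $2s$ entries from the cluster, where $s$ is the width of the new pass, regardless of how many passes came before.

Let $\Sigma$ be the list of summaries used so far. Write $v\approx\hat v$ if the tuples have the same length and $\Sigma(v)=\Sigma(\hat v)$. By Definition 2.1, permuting a tuple or replacing a subtuple by an equivalent one preserves its class. The inputs consistent with the answers form one class $C\subset\mathbb R^n$.

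Let $I$ be an open interval. A semialgebraic set $A\subset\mathbb R^m$ is *flexible over $I$* if it has the following property. Whenever $v\in A$, $c\in I$ and

$$v^\nu\to v\ \text{in }A,\qquad t^\nu\to c,\qquad \tau^\nu\to c,\qquad \rho^\nu\to\varphi(v;c),$$

there are points $\hat v^\nu\in A$, defined for all large $\nu$, such that

$$\hat v^\nu\to v,\qquad(\hat v^\nu,\tau^\nu)\approx(v^\nu,t^\nu),\qquad\varphi(\hat v^\nu;\tau^\nu)=\rho^\nu.\tag{3}$$

Thus a flexible group can hide the motion of one breakpoint while adjusting its own contribution to $\varphi$. Flexibility persists when $I$ is shrunk or $\approx$ is replaced by a coarser relation. It also extends to the motion of a whole cluster.

**Lemma 3.1** *Let $B\subset\mathbb R^m$ be flexible over $I$, and let $w\in B$, $c\in I$ and $1\le k\le n-m$. For all $(y,\rho)\in\mathbb R^k\times\mathbb R$ sufficiently close to $(c^k,\varphi(w;c))$ and every $i\le k$, there is $\hat w\in B$ with*

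$$(\hat w,y)\approx(w,c^k),\qquad\varphi(\hat w;y_i)=\rho.$$

*Proof.* By symmetry take $i=k$. It suffices to prove the assertion for large $\nu$ along any sequence $(y^\nu,\rho^\nu)\to(c^k,\varphi(w;c))$. Start with $w_0^\nu=w$. For $j=1,\dots,k$, flexibility gives $w_j^\nu\to w$ in $B$ with

$$(w_j^\nu,y_j^\nu)\approx(w_{j-1}^\nu,c),\qquad\varphi(w_j^\nu;y_j^\nu)=\rho^\nu.$$

Performing these $k$ replacements in turn yields $(w_k^\nu,y^\nu)\approx(w,c^k)$. □

A *position* is a triple $(A,B,I)$ in which $A\subset\mathbb R^m$ and $B\subset\mathbb R^{m'}$ are flexible over $I$, the *cluster size* $k=n-m-m'$ is positive, and some $(v,w,c)\in A\times B\times I$ satisfies

$$(v,w,c^k)\in C,\qquad\varphi(v;c)+\varphi(w;c)=1.\tag{4}$$

We call $(v,w,c)$ a *witness*. The input $(v,w,c^k)$ has optimal multiplier $c$.

**Lemma 3.2** *If $(v,w,c)$ is a witness, then for every $\tau$ sufficiently close to $c$ there is a witness $(v,\hat w,\tau)$. In particular, the answers do not determine the multiplier.*

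*Proof.* Apply Lemma 3.1 with $y=\tau^k$ and $\rho=1-\varphi(v;\tau)$. □

The next lemma is the repair step.

**Lemma 3.3** *Let $\sigma$ be a summary of width $s$, and let $\approx'$ be the relation defined by $\Sigma'=(\Sigma,\sigma)$. Let $(A,B,I)$ be a position with cluster size $k\ge2s+1$. Then there are $A'\subset A\times I^{2s}$ and $I'\subset I$ such that $(A',B,I')$ is a position for $\approx$ and $C$, and $A'$ is flexible over $I'$ also for $\approx'$.*

*Proof.* Put $L=2s+1$ and $\pi(v,t)=(t,\varphi(v;t))$.

*Step 1: the motions that $B$ can compensate.* Let $E$ be the set of pairs $(v,c)\in A\times I$ that extend to a witness $(v,w,c)$. It is nonempty, and semialgebraic by (F1). Each $(v,c)\in E$ has three properties.

(a) *We have $(v,\tau)\in E$ for all $\tau$ near $c$.* This is Lemma 3.2.

(b) *For all $y\in\mathbb R^L$ near $c^L$ and every $i\le L$, there is $\hat w\in B$ with*

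$$(v,y,\hat w,y_i^{\,k-L})\in C,\qquad\varphi((v,y);y_i)+\varphi(\hat w;y_i)=1.\tag{5}$$

To see this, apply Lemma 3.1 to the tuple $(y,y_i^{\,k-L})$ with $\rho=1-\varphi((v,y);y_i)$. By (4), this value tends to $\varphi(w;c)$ as $y\to c^L$.

(c) *The map $\pi$, restricted to the $\approx$-class of $(v,c)$ in $E$, sends neighborhoods of $(v,c)$ to neighborhoods of $\pi(v,c)$ in $\mathbb R^2$.*

With $A\times I$ in place of $E$, this follows from (3) with $v^\nu=v$ and $t^\nu=c$. It remains to check that every $(\hat v,\tau)\in A\times I$ that is equivalent and sufficiently close to $(v,c)$ lies in $E$. Since $k-1\ge1$, Lemma 3.1 gives $\hat w\in B$ with

$$(\hat w,\tau^{k-1})\approx(w,c^{k-1}),\qquad\varphi(\hat w;\tau)=1-\varphi(\hat v;\tau).$$

Then $(\hat v,\hat w,\tau)$ is a witness, as required.

*Step 2: a smooth piece of $E$.* By (F2), a nonempty relatively open part of $E$ is a $C^1$ manifold on which $\Sigma$ and $(\Sigma,\pi)$ are $C^1$ with constant rank. By (a), the differential of the last coordinate $t$ is nonzero there. Locally the manifold is therefore a graph over a box in some of the coordinates, including $t$. By (a) again, the function defining this graph does not depend on $t$.

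We thus obtain a relatively open subset $A_0\times I_0$ of $E$, where $A_0$ is a semialgebraic $C^1$ manifold and $I_0$ is an open interval. Shrink it around a point $(v,t)$ with $t$ different from every entry of $v$. There is then a fixed index set $J$ such that, on $A_0\times I_0$,

$$\varphi(v;t)=|J|\,t-\ell(v),\qquad\ell(v)=\sum_{j\in J}v_j.$$

By the constant rank theorem, the $\approx$-classes in $A_0\times I_0$ are manifolds on which $\pi$ has constant rank. By (c), that rank is two. Consequently:

(d) *Given $(v,t)\in A_0\times I_0$ and real numbers $\alpha,\beta$, some $C^1$ curve in the class of $(v,t)$ passes through this point with velocity $(\xi,\beta)$, where $\ell(\xi)=\alpha$.*

*Step 3: choosing the new location of the cluster.* Let $N$ consist of the points $(v,y)\in A_0\times I_0^L$ such that $y_1<\dots<y_L$ and (5) has a solution $\hat w\in B$ for every $i$. This set is semialgebraic. By (b), all its fibres over $A_0$ have nonempty interior. By (F3) and (F2), it contains a nonempty open subset $M$ of $A_0\times I_0^L$ on which $\Sigma$, $\sigma$ and $\Sigma'$ are $C^1$ with constant rank.

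Fix $(v,y)\in M$. On the tangent vectors $(\xi,\eta)$ at this point define the linear forms

$$F_i(\xi,\eta)=\ell(\xi)+\eta_1+\dots+\eta_i,\qquad i=0,\dots,L.$$

Apply (d) at $(v,y_i)$ and keep the other entries of $y$ fixed. The summaries $\Sigma$ of the whole tuple are constant along the resulting curve. Hence $H=\ker d\Sigma$ contains a vector with $\ell(\xi)=\alpha$ and $\eta=\beta e_i$, for any $\alpha$, $\beta$ and $i$. It follows that the $2s+2$ forms $F_0,\dots,F_L$ are linearly independent on $H$.

The rank of $d\sigma$ is at most $s$, so $K=H\cap\ker d\sigma$ has codimension at most $s$ in $H$. The restrictions of the $F_i$ to $K$ therefore span a space of dimension at least $s+2$. Consequently, one of the $s+1$ pairs

$$(F_0,F_1),\ (F_2,F_3),\ \dots,\ (F_{2s},F_{2s+1})$$

is independent on $K$. Denote it by $(F_{i-1},F_i)$.

Consider the map $\pi_i(v,y)=(y_i,\varphi((v,y);y_i))$. Its differential is

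$$(\xi,\eta)\mapsto\big(\eta_i,\ (|J|+i-1)\eta_i-F_{i-1}\big),\qquad\text{with }\eta_i=F_i-F_{i-1}.$$

Thus $d\pi_i$ maps $K=\ker d\Sigma'$ onto $\mathbb R^2$.

*Step 4: the new group.* Select a maximal set of components of $\Sigma'$ with independent differentials at $(v,y)$. Since the rank is constant, they determine $\Sigma'$ near this point. By Step 3, these components and the two components of $\pi_i$ can be completed to a $C^1$ chart of $M$.

List $y_i$ as the last variable. Inside this chart choose a semialgebraic open product neighborhood $A'\times I'$ of our point, with $A'\subset A_0\times I_0^{2s}$ and $I'\subset I_0$ an interval. In this notation $\pi_i$ is the map $(v',t)\mapsto(t,\varphi(v';t))$.

To verify (3) for $A'$ and $\approx'$, take the chart coordinates of $(v^\nu,t^\nu)$ and replace the two coordinates given by $\pi_i$ with $(\tau^\nu,\rho^\nu)$. The modified coordinates converge to those of the limit point. For large $\nu$ they therefore define a point $(\hat v^\nu,\tau^\nu)\in A'\times I'$. This point has the same value of $\Sigma'$ as $(v^\nu,t^\nu)$ and satisfies (3).

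Finally, (5) supplies a witness for $(A',B,I')$. Its cluster is located at $y_i$ and has size $k-L+1=k-2s$. □

To account for variable fixing, call a variable *unfixed* if its breakpoint lies strictly between the optimal multipliers of two inputs consistent with the answers so far. No valid bracket for the multiplier excludes such a breakpoint.

**Theorem 3.4** *Let $n\ge3$ and let $V$ be any neighborhood of $z^0=(-\frac12,-\frac12,0,\dots,0)$ in $\mathbb R^n$. Consider a deterministic order-independent method, as defined in Section 2, that returns the exact multiplier for every input in $V$. There is $z\in V$ on which its cost is at least*

$$\frac{n-2}{4}.$$

*If all its passes have width at most $s$, then on this input it makes at least $(n-2)/(4s)$ passes. Moreover, the numbers of unfixed variables at the start of its passes add up to at least $(n-2)^2/(8s)$.*

*Proof.* Choose $0<\epsilon<1/4$ so that $V$ contains the cube of radius $\epsilon$ around $z^0$. Start with

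$$A=B=(-\tfrac12-\epsilon,-\tfrac12+\epsilon),\qquad I=(-\epsilon,\epsilon).$$

Before the first pass all tuples of equal length are equivalent, so (3) holds with $\hat v^\nu=\tau^\nu-\rho^\nu$. We have a position with witness $(-\frac12,-\frac12,0)$ and cluster size $n-2$. Every input constructed below lies in $V$ after a permutation.

Suppose the method has spent cost $S$ and we have a position with cluster size $k=n-2-4S\ge1$. Using Lemma 3.2, shrink $I$ around a witness so that every point of $I$ is the multiplier of a consistent input. The method cannot stop, so it requests a summary $\sigma$, of width $s'$ say.

If $k\ge4s'+1$, apply Lemma 3.3 to $A$, and then apply it again with the two groups exchanged. Both groups are now flexible for $\approx'$ over the final interval. Choose a witness and answer with the value of $\sigma$ on the corresponding input. This gives a position for the enlarged list of answers, with cluster size $k-4s'$.

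If $k\le4s'$, let $z$ be the input of a current witness. On $z$ the method receives all the answers already given and then requests $\sigma$. Its cost is at least $S+s'\ge(n-2)/4$. Since $k$ decreases at each pass, this case is eventually reached.

The intervals are nested, and entries taken from the cluster stay in the interval that was current when they were taken. Thus, at a stage with cost $S$, at least $n-2-4S$ entries of the final input $z$ lie in that stage's interval and are unfixed. If all widths are at most $s$, the total number of unfixed variables over all passes is at least

$$\sum_{j\ge0}\max(n-2-4sj,0)\ \ge\ \frac{(n-2)^2}{8s}.\qquad\square$$

The order $n/s$ is attained for every $1\le s\le n$. Indeed, $\lceil n/s\rceil$ passes of width at most $s$ give the first $n$ power sums of $z$, and these determine its entries up to order.

**Remark.** The method may know $z^0$ and its solution, and $V$ may be arbitrarily small. Hence a hot start from an arbitrarily close instance does not improve the worst case.

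The theorem also shows that the median step of linear-time solvers cannot be carried out with few summaries.

**Corollary 3.5** *A deterministic method that finds the exact median of any $n\ge3$ real numbers through summaries has worst-case cost at least $3n/64-2$.*

*Proof.* Let its worst-case cost be $T$. Suppose an open bracket contains a known number $m\ge1$ of breakpoints. Map them into $(-1,1)$ by an increasing semialgebraic bijection, and add $n-m$ fixed entries $\pm2$ so as to preserve the median. A summary of this padded tuple, together with the count of entries in the bracket, is a summary of the original data of no greater width. (When the count exceeds $m$, retain only the count.) The median of these breakpoints can therefore be found at cost $T$.

One further pass of width one evaluates $\varphi$ at that median and counts the breakpoints on either side. This either solves the problem or gives an open bracket containing at most $m/2$ breakpoints. After four rounds at most $n/16$ remain. Their power sums, together with the sum and number of the breakpoints to the left of the bracket, determine $\lambda^*$. Theorem 3.4 gives

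$$(n-2)/4\le4(T+1)+n/16+1,$$

which implies the claim. □

**Remark.** The restrictions in Theorem 3.4 cannot simply be dropped.

* With independent random choices for each entry, one can sample a uniform breakpoint from the bracket. Random pivoting then takes $O(\log n)$ expected passes with $O(1)$ registers.
* If registers may depend on the input order, the selection algorithm of Munro and Paterson [11] gives a deterministic median search with polylogarithmically many passes and registers.
* Without any regularity, one sum suffices. Enumerate the rationals as $q_1,q_2,\dots$ and put $g(t)=\sum_{j:q_j<t}(n+2)^{-j}$. The digits of $\sum_i g(z_i)$ in base $n+2$ count the entries above each rational.
* For integer breakpoints of $L$ bits, bisection followed by a linear solve takes $O(L)$ passes. The theorem concerns exact real arithmetic and does not assert slow convergence at a fixed precision.

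## 4 The Newton-secant method with lower and upper bounds

We now turn to the constant in the $4n+1$ bound of [3, Theorem 4.1]. Algorithm 2 of that paper keeps an open bracket, initially $\mathbb R$. Each nonoptimal iterate replaces the appropriate endpoint. The Newton point is computed with the one-sided derivative pointing into the bracket, and is accepted if it lies in the bracket.

Otherwise the method computes the secant point $\lambda_S$. If $\varphi(\lambda_S)<r$, it moves to the larger of $\lambda_S$ and the first breakpoint in the bracket. If not, it moves to the smaller of $\lambda_S$ and the last breakpoint in the bracket. Zero slopes will not occur below, and variable fixing does not change the iterates.

Our example makes almost every breakpoint cost one Newton step and one secant step.

**Theorem 4.1** *For every $n\ge6$ there are an instance of (1), whose finite data are rationals of $O(\log n)$ bits, and a starting point on which Algorithm 2 of [3], in exact arithmetic, takes at least $4n-19$ iterations. At least $2n-10$ of them are secant steps.*

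*Proof.* Put $N=n-6$, $h=1/(N+1)$, $\epsilon=h/200$ and $\delta=\epsilon h^2/100$. Let $f_0$ interpolate linearly the points

$$(-3,-1),\quad(-1,-\tfrac35),\quad(0,2\epsilon),\quad(3,5\epsilon),\quad(4,1/\epsilon),$$

with slope $1/8$ to the left of $-3$ and slope $\epsilon$ to the right of $4$. With $p_i=-4+ih$ and, for $i\ge1$, $q_i=2-ih$, define

$$f(\lambda)=f_0(\lambda)+\delta\sum_{i=1}^N\operatorname{mid}(p_i,\lambda,q_i).$$

A variable with $b_j=1$, $a_j=0$, $d_j=1/\gamma$ and bounds $\gamma p,\gamma q$ contributes $\gamma\operatorname{mid}(p,\lambda,q)$ to $\varphi$. Using one variable for each of the six pieces of $f_0$, and one for each term of the sum, we obtain $f=\varphi-r$ for a suitable $r$. The data have the stated size.

The Newton points of $f_0$ on $[-4,-3]$, $[-3,-1]$ and $[0,3]$ are $5$, $2$ and $-2$, respectively. The perturbation changes values by at most $4N\delta$ and increases slopes by at most $N\delta$. On these three intervals the slopes are at least $\epsilon$, and the unperturbed Newton steps have length at most $9$. The Newton points therefore move by at most $13N\delta/\epsilon<h/2$. Also, $f<0$ on $(-\infty,-1]$ and $f>0$ on $[0,\infty)$.

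Start at $p_0=-4$. For $0\le i\le N$, let $\nu_i$ be the Newton point at $p_i$, which lies within $h/2$ of $5$. At each $p_i$ with $i\ge1$ the slope increases while the value is negative. Hence the $\nu_i$ strictly decrease, and each is accepted when its turn comes.

At $\nu_i$ the slope is $\epsilon$ and the value is at least $1/(2\epsilon)$. Its Newton point lies below $-4$ and is rejected. The bracket has length at most $10$ and $|f(p_i)|\le2$, so

$$0<\lambda_S-p_i\le40\epsilon<h.$$

The next iterate is therefore $p_{i+1}$. The method thus visits

$$p_0,\nu_0,p_1,\nu_1,\dots,p_N,\nu_N,\ p_{N+1}=-3.$$

From $-3$ it takes a Newton step to a point $q_0$ within $h/2$ of $2$. For $0\le i\le N$, let $\mu_i$ be the Newton point at $q_i$, which lies within $h/2$ of $-2$. At each $q_i$ with $i\ge1$, the left slope exceeds the right slope and the value is positive. Hence the $\mu_i$ strictly increase, and each is accepted when its turn comes.

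The Newton point at $\mu_i$ is $q_0$, which is rejected. The bracket has length at most $5$, while $f(q_i)\le6\epsilon$ and $|f(\mu_i)|\ge1/2$. Therefore

$$0<q_i-\lambda_S\le60\epsilon<h/2,$$

and for $i<N$ the next iterate is $q_{i+1}$. The run continues through

$$q_0,\mu_0,q_1,\mu_1,\dots,q_N,\mu_N.$$

We have listed $4N+5=4n-19$ nonoptimal iterates. A secant step is taken at every $\nu_i$ and $\mu_i$, which gives $2N+2=2n-10$ such steps. □

**Remark.** The breakpoint correction in the secant step is necessary for any bound in terms of $n$. Algorithm 1 of [13] uses the plain secant point instead. Apply it in exact arithmetic to $f_0$, with any $0<\epsilon\le1/200$, starting at $-4$. After the first step to $5$, every Newton point is rejected while the left endpoint is below $-3$. Each secant step advances that endpoint by at most $40\epsilon$. This takes at least $1/(40\epsilon)$ iterations on six variables.

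## 5 Related work

Quadratic worst cases are known for particular algorithms. They are given for Newton's method in [3], using exponentially varying slopes, and for Condat's algorithm [4] and a variant of it by Liu, Xie and Yang [10]. Theorem 3.4 applies to a whole class of methods and uses unit weights. It covers the reduction-based iteration of Secchin and Silva [13], but not Condat's Gauss–Seidel updates, which depend on the input order. The example in [3] shows that the order of the $4n+1$ bound is right, and Theorem 4.1 determines its leading constant.

Our proof is a resisting oracle argument in the sense of Nemirovski and Yudin [12]. For monotone concave equations, Wang, Chen and Xia [15] obtain minimax error rates when each query returns a value and a supergradient. Summaries give much more access. They reveal global information about the breakpoints, so a perturbation cannot be hidden merely by placing it away from earlier trial points. This is why compensating groups are needed. Bounding the number of real messages through ranks of derivatives goes back to Abelson [1].

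For a single pass, Gray et al. [8] distinguish aggregates that admit a fixed-size summary from those, such as the median, that do not. Wagstaff et al. [14] prove that $n$ continuous sums, chosen in advance, are needed to represent the maximum of $n$ numbers. Such results do not extend automatically to adaptive passes or to other reductions. The maximum itself is a summary of width one, and a few passes greatly reduce the storage needed for selection [11]. Theorem 3.4 and Corollary 3.5 allow both adaptivity and general reductions. Our model is narrower than that of Feldman et al. [7], where only the final output must be independent of the order.

For exact simplex projection by deterministic order-independent methods, the optimal worst-case cost lies between $(n-2)/4$ and $n$. We have not determined the leading constant.
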